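\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\good}{\mathcal{E}_n}
\newcommand{\opt}{^\star}
\newcommand{\lip}{\mathsf{L}}
\newcommand{\proj}{\mathsf{proj}_\Theta}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\cp}{\stackrel{p}{\to}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
  {\Large Asymptotic Normality of Noisy Stochastic Gradient Methods:\\[.15cm]
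    One Inequality, Used Twice}

  \vspace{.3cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Private learning algorithms often run a projected stochastic gradient method
  on a fixed sample and perturb each step. Asi, Duchi, and Javidbakht showed
  that the average of the resulting iterates is asymptotically normal when the
  number of steps grows in proportion to the sample size. We give a short,
  self-contained proof of their theorem from the one-step regret inequality for
  gradient descent. Applied at the population minimizer, the inequality bounds
  the error of each iterate. Applied at a point chosen after the run, it shows
  that the noisy gradients nearly sum to zero. A Taylor expansion and the
  Lindeberg--Feller theorem finish the proof, which needs no matrix products, no
  empirical minimizer, and no analysis of when the projection is active. The
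  argument also covers superlinear iteration counts and model-based updates.
\end{abstract}

\section{Introduction}

A model fit by a private stochastic gradient method is random for three
reasons: the data are a sample, the method subsamples the data, and each update
carries added noise. To judge what privacy costs, one would like to know how
much each contributes to the final error. In their work on element-level
differential privacy, Asi, Duchi, and Javidbakht~\cite[Theorem~1]{AsiDuJa19}
answer this question with a central limit theorem for the averaged iterates,
whose covariance has one term for each source.

The statement is simple, but its proof is long. It centers the iterates at the
empirical risk minimizer and, following Polyak and Juditsky~\cite{PolyakJu92},
unrolls the recursion into sums of products of sample-dependent matrices. Five
lemmas, which in turn draw on several results of Asi and Duchi~\cite{AsiDu19},
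control the errors, including those from the projection. The asymptotic
expansion of M-estimators and a multiplier central limit theorem then transfer
the result to the population minimizer.

We instead treat the averaged iterate as an approximate solution of an
estimating equation. If the noisy gradients met along the trajectory have
average $o_P(n^{-1/2})$, then linearizing them at the population minimizer
$\theta\opt$ gives the theorem. Our observation is that this condition follows
from the inequality that one already needs to prove convergence. The one-step
regret inequality holds pathwise for every comparator in the domain, and hence
on a whole ball around $\theta\opt$. The center of the ball gives a rate for the
iterates. The point of the ball opposite to the sum of the gradients gives a
bound on the norm of that sum. The only property of the projection we use is
that it is nonexpansive.

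Several ingredients come from earlier work. The regret inequality is the
standard one for online gradient descent~\cite{Zinkevich03}, the induction that
turns it into a rate is a form of Chung's lemma~\cite{Chung54}, and our last
step reproves the bootstrap central limit theorem for a mean~\cite{BickelFr81}.
Closest in method are Bach and Moulines~\cite{BachMo11}, who analyze averaging
by writing each gradient as a difference of iterates divided by the stepsize,
summing by parts, and linearizing. We follow this outline. Their identity fails
under projection, and our second use of the regret inequality replaces it
without leaving a projection residual to estimate. Bounding the norm of a sum by
regret against a ball is familiar in online learning~\cite{AbernethyBaHa11,
RakhlinSr17}, where a vanishing average gradient is called \emph{gradient
equilibrium}~\cite{AngelopoulosJoTi25, LeeHaJoTi26}.

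Closest in conclusion are the later theorems of Xia, Zhang, and
Cai~\cite{XiaZhCa25} for minibatch methods and of Chen, Wang, and
Xia~\cite{ChenWaXi26} for decentralized methods. Both obtain analogous
covariance decompositions and allow superlinear iteration counts. They study
unprojected iterations with Gaussian noise and assume fourth moments of the
gradients, so their results do not contain the theorem we prove here.

Section~\ref{sec:setting} describes the method and states the theorem, and
Section~\ref{sec:proof} contains its entire proof. After a short discussion in
Section~\ref{sec:discussion}, Appendix~\ref{sec:models} extends the argument to
model-based updates.

\section{Noisy stochastic gradient methods on a fixed sample}
\label{sec:setting}

Let $\ell(\theta; x)$ be a loss that is convex in $\theta$, let $X_1, \ldots,
X_n$ be i.i.d.\ copies of $X$, and write
\begin{equation*}
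  L(\theta) := \E[\ell(\theta; X)]
  \quad \mbox{and} \quad
  L_n(\theta) := \frac{1}{n} \sum_{j=1}^n \ell(\theta; X_j).
\end{equation*}
Let the indices $I_1, I_2, \ldots$ be i.i.d.\ uniform on $\{1, \ldots, n\}$, and
let $Z_1, Z_2, \ldots$ be i.i.d.\ with mean zero and covariance
$\Sigma_{\mathrm{z}}$. The sample, the indices, and the noise are independent.
Given a noise level $\sigma_n \ge 0$, stepsizes $\alpha_i$, and a starting point
$\theta_1 \in \Theta$, the method of~\cite{AsiDuJa19} is
\begin{equation}
  \label{eqn:method}
  g_i := \nabla \ell(\theta_i; X_{I_i}), \qquad
  y_i := \proj(\theta_i - \alpha_i g_i), \qquad
  \theta_{i+1} := y_i - \alpha_i \sigma_n Z_i.
\end{equation}
Here $\proj$ is Euclidean projection onto $\Theta$, and $\nabla \ell$ denotes a
measurably chosen subgradient wherever $\ell$ is not differentiable. We suppress
the dependence of the iterates on $n$. The conditions of~\cite{AsiDuJa19} are as
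follows.

\begin{assumption}
  \label{assumption:main}
  The set $\Theta \subset \R^d$ is compact and convex. It contains a closed ball
  of radius $\epsilon > 0$ around the minimizer $\theta\opt$ of $L$ over
  $\Theta$, and $H := \nabla^2 L(\theta\opt) \succ 0$. Each loss $\ell(\cdot;
  x)$ is $\lip_0(x)$-Lipschitz on $\Theta$, and on the ball its gradient and
  Hessian are Lipschitz with constants $\lip_1(x)$ and $\lip_2(x)$. The
  variables $\lip_0(X), \lip_1(X), \lip_2(X)$ have finite second moments.
\end{assumption}

Because the noise comes after the projection, $\theta_i$ can leave $\Theta$, and
so~\eqref{eqn:method} makes sense only once the losses are defined there. This
is implicit in~\cite{AsiDuJa19}, whose proof uses convexity and the bound
$\norm{\nabla \ell(\theta; x)} \le \lip_0(x)$ at every iterate (see
Appendix~D.1 there). We allow any convex extension of the losses to $\R^d$ whose
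subgradients satisfy the weaker bound
\begin{equation}
  \label{eqn:envelope}
  \norm{\nabla \ell(\theta; x)} \le M(x) (1 + \norm{\theta - \theta\opt}),
  \qquad \E[M(X)^2] < \infty.
\end{equation}
This places no further restriction on the losses over $\Theta$, since
$\theta \mapsto \inf_{v \in \Theta} \{\ell(v; x) + \lip_0(x) \norm{\theta -
v}\}$ is always such an extension. It also admits the squared loss with its
usual definition on $\R^d$.

\begin{theorem}[Asi, Duchi, and Javidbakht~\cite{AsiDuJa19}]
  \label{theorem:main}
  Suppose Assumption~\ref{assumption:main} holds and $\alpha_i = \alpha_0
  i^{-\beta}$, where $\alpha_0 > 0$ and $\frac12 < \beta < 1$. Let $\sigma_n \to
  \sigma \in [0, \infty)$, and let $k = k(n)$ satisfy $k / n \to \gamma \in (0,
  \infty]$. Then the average $\bar\theta_k := \frac{1}{k} \sum_{i=1}^k \theta_i$
  satisfies
  \begin{equation*}
    \sqrt{n} (\bar\theta_k - \theta\opt) \cd
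    \normal\left(0, \; H^{-1} \Big(\Sigma_\ell + \frac{1}{\gamma}
    (\Sigma_\ell + \sigma^2 \Sigma_{\mathrm{z}})\Big) H^{-1}\right),
  \end{equation*}
  where $\Sigma_\ell := \cov(\nabla \ell(\theta\opt; X))$ and $1/\infty := 0$.
\end{theorem}

The appendix of~\cite{AsiDuJa19} also treats the model-based (\textsc{aProx})
updates of~\cite{AsiDu19}. Call $\ell_\theta(\cdot; x) : \R^d \to \R$ a
\emph{model} of the extended loss at $\theta$ if it is convex, lies below
$\ell(\cdot; x)$ on $\R^d$, and agrees with it at $\theta$. The linear model
gives~\eqref{eqn:method} in the update below, while the loss itself gives the
stochastic proximal point method.

\begin{proposition}
  \label{proposition:models}
  Theorem~\ref{theorem:main} remains true if, in the
  iteration~\eqref{eqn:method}, we take
  \begin{equation*}
    y_i := \argmin_{v \in \Theta} \Big\{\ell_{\theta_i}(v; X_{I_i})
    + \frac{1}{2 \alpha_i} \norm{v - \theta_i}^2 \Big\}.
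  \end{equation*}
\end{proposition}

\noindent
The proof is in Appendix~\ref{sec:models}; Theorem~\ref{theorem:main} does not
depend on it.

\section{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof}

Translate so that $\theta\opt = 0$, and enlarge $M$ so that $M \ge \max_a
\lip_a$. The claim concerns only the law of $\bar\theta_k$ for each $n$, so we
may take the samples to be initial segments of one i.i.d.\ sequence. Write $\En$
for expectation given the sample, and set
\begin{equation*}
  z_i := \sigma_n Z_i, \quad
  \xi_i := \nabla \ell(0; X_{I_i}), \quad
  b_n := \nabla L_n(0), \quad
  H_n := \nabla^2 L_n(0), \quad
  w_i := \alpha_i + \norm{b_n}^2.
\end{equation*}
By dominated convergence, $\E[\nabla \ell(0; X)] = \nabla L(0) = 0$ and
$\E[\nabla^2 \ell(0; X)] = H$. Thus $\sqrt{n}\, b_n \cd \normal(0, \Sigma_\ell)$
and $H_n \cp H$, and the event
\begin{equation*}
  \good := \bigg\{H_n \succeq \frac12 H, ~~
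  \frac{1}{n} \sum_{j=1}^n M(X_j)^2 \le \E[M(X)^2] + 1 \bigg\}
\end{equation*}
has probability tending to one. All bounds on $\En$ below are on this event. The
constants $c, C \in (0, \infty)$ may change between appearances, but they do not
depend on $i$, $k$, $n$, or the sample.

We have $\dist(\theta_{i+1}, \Theta) \le \alpha_i \norm{z_i} \le 2 \alpha_{i+1}
\norm{z_i}$. Since $\Theta$ is bounded and $I_i$ is independent of $\theta_i$
given the sample, this and~\eqref{eqn:envelope} give the crude bounds
\begin{equation}
  \label{eqn:crude}
  \En[\dist(\theta_i, \Theta)^2] \le C \alpha_i^2
  \quad \mbox{and} \quad
  \En\big[\norm{\theta_i}^2 + \norm{g_i}^2 + \norm{z_i}^2\big] \le C.
\end{equation}

We now derive the regret inequality. For any $u \in \Theta$, nonexpansiveness of
the projection gives $\norm{y_i - u} \le \norm{\theta_i - \alpha_i g_i - u}$, so
\begin{equation*}
  \norm{\theta_{i+1} - u}^2
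  \le \norm{\theta_i - \alpha_i g_i - u}^2
  - 2 \alpha_i \ip{z_i}{y_i - u} + \alpha_i^2 \norm{z_i}^2.
\end{equation*}
Expanding the squares and cancelling $\norm{u}^2$, we obtain, simultaneously for
all $u \in \Theta$,
\begin{equation}
  \label{eqn:regret}
  -\ip{g_i + z_i}{u} \le \frac{V_i(u) - V_{i+1}(u)}{\alpha_i} + \eta_i,
\end{equation}
where
\begin{equation*}
  V_i(u) := \frac12 \norm{\theta_i}^2 - \ip{\theta_i}{u}
  \quad \mbox{and} \quad
  \eta_i := \frac{\alpha_i}{2} \big(\norm{g_i}^2 + \norm{z_i}^2\big)
  - \ip{g_i}{\theta_i} - \ip{z_i}{y_i}.
\end{equation*}
Note that $\eta_i$ does not depend on $u$, and that $V_i(u)$ is small whenever
$\theta_i$ is. The first lemma uses~\eqref{eqn:regret} at $u = 0$, the second
uses it at a point of norm $\epsilon$, and the third is a Taylor expansion.

\begin{lemma}
  \label{lemma:rate}
  On $\good$, we have $\En[\eta_i] \le C w_i$ and $\En \norm{\theta_i}^2 \le C
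  w_i$ for all $i$.
\end{lemma}

\begin{lemma}
  \label{lemma:average}
  On $\good$, we have $\En \big\|\frac{1}{k} \sum_{i=1}^k (g_i + z_i)\big\| \le
  C (w_k + k^{\beta - 1} \sqrt{w_k})$.
\end{lemma}

\begin{lemma}
  \label{lemma:taylor}
  On $\good$, we have $\En \big\|\frac{1}{k} \sum_{i=1}^k (g_i - \xi_i) - H_n
  \bar\theta_k \big\| \le C w_k$.
\end{lemma}

Their proofs are in Sections~\ref{sec:rate}--\ref{sec:taylor}. By the last two
lemmas and the triangle inequality, on $\good$,
\begin{equation}
  \label{eqn:expansion}
  \En \bigg\| H_n \bar\theta_k + \frac{1}{k} \sum_{i=1}^k (\xi_i + z_i) \bigg\|
  \le C \left(k^{-\beta} + \norm{b_n}^2 + k^{\beta/2 - 1}
  + k^{\beta - 1} \norm{b_n}\right).
\end{equation}
Each term on the right is $o_P(n^{-1/2})$, because $n = O(k)$, $\norm{b_n} =
O_P(n^{-1/2})$, and $\frac12 < \beta < 1$. Markov's inequality, applied
conditionally on the sample, therefore yields
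\begin{equation}
  \label{eqn:three-terms}
  -\sqrt{n}\, H_n \bar\theta_k
  = \sqrt{n}\, b_n + \sqrt{\frac{n}{k}} \, (U_n + \sigma_n W_n) + o_P(1),
\end{equation}
where $U_n := k^{-1/2} \sum_{i=1}^k (\xi_i - b_n)$ and $W_n := k^{-1/2}
\sum_{i=1}^k Z_i$.

It remains to find the joint limit of the three terms. Let $Y_j := \nabla
\ell(0; X_j)$. Given the sample, the vectors $\xi_i - b_n$ are i.i.d.\ and
centered. By the strong law, almost surely $b_n \to 0$ and their covariance
tends to $\Sigma_\ell$. For $t > 0$ and an integer $T \ge 1$, once $\norm{b_n}
\le 1$ and $t \sqrt{k} \ge T + 1$ we have
\begin{equation*}
  \frac{1}{n} \sum_{j=1}^n \norm{Y_j - b_n}^2
  \indic{\norm{Y_j - b_n} > t \sqrt{k}}
  \le \frac{4}{n} \sum_{j=1}^n \norm{Y_j}^2 \indic{\norm{Y_j} > T}.
\end{equation*}
Letting $n \to \infty$ and then $T \to \infty$ verifies Lindeberg's condition
for almost every sample sequence. Hence $\En[e^{\mathrm{i} \ip{v}{U_n}}] \to
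e^{-v^T \Sigma_\ell v / 2}$ almost surely for each $v \in \R^d$. As $b_n$ is a
function of the sample, bounded convergence gives
\begin{equation*}
  \E\big[e^{\mathrm{i} \ip{u}{\sqrt{n} b_n} + \mathrm{i} \ip{v}{U_n}}\big]
  = \E\big[e^{\mathrm{i} \ip{u}{\sqrt{n} b_n}}\big] \,
  e^{-v^T \Sigma_\ell v / 2} + o(1)
  \quad \mbox{for all } u, v \in \R^d.
\end{equation*}
Finally, $W_n$ is independent of $(b_n, U_n)$. So $(\sqrt{n}\, b_n, U_n, W_n)$
converges in distribution to a triple of independent centered Gaussians with
covariances $\Sigma_\ell$, $\Sigma_\ell$, and $\Sigma_{\mathrm{z}}$. The theorem
follows from~\eqref{eqn:three-terms} and Slutsky's lemma. \qed

\subsection{Proof of Lemma~\ref{lemma:rate}}
\label{sec:rate}

Let $f(\theta) := L_n(\theta) - L_n(0) - \ip{b_n}{\theta}$. On $\good$, the
Hessian of $f$ is at least $H/2$ at the origin and is $C$-Lipschitz on the ball
of radius $\epsilon$. There is thus a constant $r > 0$ such that $f(\theta) \ge
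c \norm{\theta}^2$ for $\norm{\theta} \le r$. Being convex and minimized at $0$,
the function $f$ is nondecreasing along rays, so $f(\theta) \ge c
\min\{\norm{\theta}, r\}^2$ everywhere. Boundedness of $\Theta$ gives
$\norm{\theta} \le C \min\{\norm{\theta}, r\} + \dist(\theta, \Theta)$. Squaring
this and applying Young's inequality to $\ip{b_n}{\theta}$, we get
\begin{equation}
  \label{eqn:growth}
  L_n(\theta) - L_n(0) \ge
  c \norm{\theta}^2 - C \norm{b_n}^2 - C \dist(\theta, \Theta)^2
  \quad \mbox{for all } \theta \in \R^d.
\end{equation}

Write $e_i := \En \norm{\theta_i}^2$. Convexity gives $\En \ip{g_i}{\theta_i}
\ge \En[L_n(\theta_i) - L_n(0)]$, and independence gives $\En \ip{z_i}{y_i} =
0$. By~\eqref{eqn:crude} and~\eqref{eqn:growth}, there are constants $c_0, C_0
> 0$ such that
\begin{equation}
  \label{eqn:drift}
  \En[\eta_i] \le -c_0 e_i + C_0 w_i,
\end{equation}
which proves the first claim. Taking $u = 0$ in~\eqref{eqn:regret} now yields
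\begin{equation*}
  e_{i+1} \le (1 - 2 c_0 \alpha_i) e_i + 2 C_0 \alpha_i w_i.
\end{equation*}
Since $w_i - w_{i+1} \le \alpha_i / i = o(\alpha_i^2)$ and $\alpha_i \le w_i$,
there is a constant $i_0$ such that $2 c_0 \alpha_i \le 1$ and $w_{i+1} \ge (1 -
c_0 \alpha_i) w_i$ for $i \ge i_0$. By~\eqref{eqn:crude}, we can choose a
constant $K \ge 2 C_0 / c_0$ with $e_i \le K \alpha_i \le K w_i$ for $i \le
i_0$. If $i \ge i_0$ and $e_i \le K w_i$, then $e_{i+1} \le (1 - c_0 \alpha_i) K
w_i \le K w_{i+1}$. The second claim follows by induction. \qed

\subsection{Proof of Lemma~\ref{lemma:average}}
\label{sec:average}

Let $S := \sum_{i=1}^k (g_i + z_i)$. Because~\eqref{eqn:regret} holds pathwise,
we may apply it at $u = -\epsilon S / \norm{S} \in \Theta$ (with $u = 0$ if $S =
0$). Summing by parts,
\begin{equation*}
  \epsilon \norm{S}
  \le \sum_{i=1}^k \eta_i + \frac{1}{\alpha_0}
  \bigg(\sum_{i=1}^k \big(i^\beta - (i-1)^\beta\big) V_i(u)
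  - k^\beta V_{k+1}(u)\bigg).
\end{equation*}
Here $0 \le i^\beta - (i-1)^\beta \le i^{\beta - 1}$ and $|V_i(u)| \le \frac12
\norm{\theta_i}^2 + \epsilon \norm{\theta_i}$. As $e_i \le C \min\{1, w_i\}$
by~\eqref{eqn:crude} and Lemma~\ref{lemma:rate}, we have $\En |V_i(u)| \le C
\sqrt{w_i}$. Together with $\En[\eta_i] \le C w_i$, this gives
\begin{equation*}
  \En \norm{S}
  \le C \bigg(\sum_{i=1}^k w_i + \sum_{i=1}^k i^{\beta - 1} \sqrt{w_i}
  + k^\beta \sqrt{w_k}\bigg)
  \le C \big(k w_k + k^\beta \sqrt{w_k}\big),
\end{equation*}
where the last step uses $w_i \le (k/i)^\beta w_k$ for $i \le k$. \qed

\subsection{Proof of Lemma~\ref{lemma:taylor}}
\label{sec:taylor}

Let $A_i := \nabla^2 \ell(0; X_{I_i})$ and $M_i := M(X_{I_i})$, so that
$\norm{A_i}_{\mathrm{op}} \le M_i$, and split
\begin{equation*}
  g_i - \xi_i - H_n \theta_i
  = (g_i - \xi_i - A_i \theta_i) + (A_i - H_n) \theta_i.
\end{equation*}
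The first term has norm at most $C M_i \norm{\theta_i}^2$. For $\norm{\theta_i}
< \epsilon$ this is Taylor's theorem, and for $\norm{\theta_i} \ge \epsilon$ it
holds because~\eqref{eqn:envelope} bounds the norm by $2 M_i (1 +
\norm{\theta_i})$. Given the sample, $I_i$ is independent of the past. Hence the
first term has expected norm at most $C e_i$, and the second terms are
martingale differences with second moments at most $C e_i$.
Lemma~\ref{lemma:rate} gives $\sum_{i=1}^k e_i \le C k w_k$, so
\begin{equation*}
  \En \bigg\|\sum_{i=1}^k (g_i - \xi_i - H_n \theta_i)\bigg\|
  \le C \big(k w_k + \sqrt{k w_k}\big) \le C k w_k,
\end{equation*}
where we have used $k w_k \ge \alpha_0$. \qed

\section{Discussion}
\label{sec:discussion}

Two choices keep the proof short. Centering at $\theta\opt$ removes the
empirical minimizer, at the price of the harmless term $\norm{b_n}^2$ in $w_i$.
Keeping the comparator free in~\eqref{eqn:regret} removes both the matrix
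products and any separate treatment of the projection. The argument also gives
the explicit remainder bound~\eqref{eqn:expansion}, valid on $\good$ for every
$n$ and $k$. It does rely on $\theta\opt$ being interior, since
Lemma~\ref{lemma:average} needs comparators in all directions. At a boundary
minimizer the average gradient need not vanish, and the limit theory is
different~\cite{DavisDrJi23}.

\appendix

\section{Proof of Proposition~\ref{proposition:models}}
\label{sec:models}

We keep the conventions of Section~\ref{sec:proof} and show that a model-based
step is a projected step in a direction close to a subgradient. Consider one
step, drop its index and the argument $x$, and write $m = \ell_\theta$ and
$\delta = \norm{y - \theta}$. The optimality condition for $y$ provides $s \in
\partial m(y)$ with $y = \proj(\theta - \alpha s)$. In particular, $\delta \le
\dist(\theta, \Theta) + \alpha \norm{s}$.

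Take $g \in \partial m(\theta)$, which is also a subgradient of $\ell$ at
$\theta$. The inequalities $\ell(v) \ge m(y) + \ip{s}{v - y}$ and $m(y) \ge
\ell(\theta) + \ip{g}{y - \theta}$ combine to give
\begin{equation}
  \label{eqn:model}
  \ip{s - g}{v - y} \le D(v) := \ell(v) - \ell(\theta) - \ip{g}{v - \theta}
  \quad \mbox{for all } v \in \R^d.
\end{equation}
Maximizing over $\norm{v - y} \le t$ shows that, for every $t > \delta$,
\begin{equation*}
  \norm{s - g} \le \frac{1}{t} \sup_{\norm{v - \theta} \le 2t} D(v).
\end{equation*}
As $\Theta$ is bounded, we may take $t = C (1 + \norm{\theta})$, and
then~\eqref{eqn:envelope} gives $\norm{s - g} \le C M (1 + \norm{\theta})$. If
$\norm{\theta} + 2 \delta < \epsilon$, we may instead let $t \downarrow \delta$
and use $D(v) \le M \norm{v - \theta}^2 / 2$ to get $\norm{s - g} \le 2 M
\delta$. Otherwise $1 + \norm{\theta} \le C (\norm{\theta}^2 + \delta)$. In all
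cases, therefore,
\begin{equation*}
  \norm{s - g} \le C M \min\big\{1 + \norm{\theta}, \,
  \norm{\theta}^2 + \delta\big\}.
\end{equation*}
Moreover, \eqref{eqn:model} at $v = 0$ implies $\ip{s}{\theta} \ge \ell(\theta)
- \ell(0) - \delta \norm{s - g}$.

Now restore the indices, choosing $s_i$ and $g_i$ measurably. The
bounds~\eqref{eqn:crude} still hold because $y_i \in \Theta$. On $\good$, the
estimates above give $\En \norm{s_i}^2 \le C$, hence $\En[\delta_i^2] \le C
\alpha_i^2$, and then by Cauchy--Schwarz
\begin{equation}
  \label{eqn:model-moments}
  \En \ip{s_i}{\theta_i} \ge \En[L_n(\theta_i) - L_n(0)] - C \alpha_i
  \quad \mbox{and} \quad
  \En \norm{s_i - g_i} \le C (e_i + \alpha_i).
\end{equation}
Inequality~\eqref{eqn:regret} holds with $s_i$ in place of $g_i$, including in
the definition of $\eta_i$. By the first bound in~\eqref{eqn:model-moments}, so
does~\eqref{eqn:drift}. Thus Lemmas~\ref{lemma:rate} and~\ref{lemma:average}
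hold for $s_i$, with the same proofs. The second bound
in~\eqref{eqn:model-moments} then gives $\frac{1}{k} \sum_{i=1}^k \En \norm{s_i
- g_i} \le C w_k$, so Lemma~\ref{lemma:average} holds for $g_i$ as well.
Lemma~\ref{lemma:taylor} and the rest of the proof of
Theorem~\ref{theorem:main} are unchanged. \qed

\end{document}
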